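# Identifiability of Cyclically Shifted Data and Poncelet Polygons

Claude

*Autonomous unpublished manuscript*

**Abstract**

A row of $c$ independent features with arbitrary unknown distributions is observed after a random cyclic shift, whose distribution is also unknown. We find all pairs of such models that generate the same data, for every $c$ and with no genericity assumption. When the features have distinct distributions, the model is identifiable unless the shifts are uniform, the distributions lie on a line, and their positions on that line form a Poncelet polygon. In that case exactly two models fit the data, or exactly $\varphi(c)$ (Euler's function) if the polygon is projectively regular. Repeated distributions add two explicit families and allow the ambiguity to be confined to a subgroup. As a by-product, Poncelet polygons are characterized by the invariance of their cyclic multi-affine sums under reversal.

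# 1 Introduction

Kirshner, Parise and Smyth [9] study learning from a data matrix whose rows have been randomly permuted, with cyclic shifts as their running example. They observe that different models can generate the same permuted data, and they leave identifiability for further research, expecting it to resemble that of ordinary mixtures. Some assumption is needed, since the permuted distribution is itself a candidate for the original one. The simplest assumption is independence, and it leads to our question: *which independent features can be recovered from cyclically shifted rows?*

Table 1 shows that the answer is not obvious. Under uniform shifts, models A and B give the same probability to each of the 64 possible rows. Model C differs from A in one entry and is identifiable.

Table 1: Success probabilities of six independent binary features

| Model | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
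| A | 0.1 | 0.2 | 0.4 | 0.9 | 0.8 | 0.6 |
| B | 0.1 | 0.6 | 0.8 | 0.9 | 0.4 | 0.2 |
| C | 0.1 | 0.2 | 0.4 | 0.9 | 0.8 | 0.7 |

The explanation is geometric. Place each probability $\theta_i$ at the point $(\theta_i,\theta_i^2)$ of a parabola and join consecutive points. The sides of hexagon A touch a common conic, and those of hexagon C do not.

Section 2 states the complete classification, which is the main contribution of this paper. Section 3 reduces it to binary features, and Section 4 solves the binary problem. Section 5 finishes the proof and draws consequences for learning. Section 6 concludes.

Our model is a mixture of $c$ product measures on $c$ variables. Product mixtures are identifiable under linear independence assumptions on the marginals [3, 12]. Without these, $K$ components require $2K-1$ separated variables in the worst case [11], about twice as many as we have. Generic results [3] do not apply, since shifted mixtures form a null set. The splitting theorem of Lovitz and Petrov [10] gives our first reduction, but does not decide the binary case. In multireference alignment, Abbe, Pereira and Singer [2] treat binary features with only two different success probabilities, and Abbe et al. [1] show that aperiodic shift distributions make recovery easier under Gaussian noise. For the full symmetric group with uniform weights, the question is settled by unique factorization (see [5]).

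Elliptic curves are known to cause non-uniqueness for five components on five binary variables [6]. Cyclic multi-affine sums of elliptic functions were studied by Khare and Sukhatme [8], and along Poncelet families by Tran [13]. The fact that Poncelet polygons are ambiguous is an identity of that kind. To our knowledge, the converse and the full classification are new.

# 2 Generative Models for Shifted Data

## 2.1 Notation

Sequences are indexed by a finite cyclic group $G$, and $(\sigma^kp)_i=p_{i+k}$. For a sequence $p$ of probability measures on a measurable space, let $[p]=\bigotimes_i p_i$. For a sequence $\theta$ of numbers, let $[\theta]=\bigotimes_i(1,\theta_i)$. The coordinates of $[\theta]$ are the products $\theta_A=\prod_{i\in A}\theta_i$, $A\subseteq G$. For a subgroup $H$, put $[\theta]_H=\sum_{k\in H}[\sigma^k\theta]$, and define $[p]_H$ likewise.

A *model* consists of a sequence $p$ indexed by $\mathbb Z_c$, $c\ge2$, and a probability vector $w$ on $\mathbb Z_c$. An observed row has distribution
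$$q=\sum_k w_k[\sigma^kp].$$
Two models are *equivalent* if they have the same mixing measure $\sum_kw_k\delta_{\sigma^kp}$. In particular, the *relabeling* $(\sigma^jp,\sigma^jw)$ is equivalent to $(p,w)$. A model is *identifiable* if every model with the same $q$ is equivalent to it.

We use two facts about Möbius maps $t\mapsto(\alpha t+\beta)/(\gamma t+\delta)$.

- **(M1)** A finite group of real Möbius maps is conjugate to a group of rotations and reflections of the circle $\mathbb P^1(\mathbb R)$.
- **(M2)** A complex Möbius map taking one regular $n$-gon centered at $0$ onto another, $n\ge3$, has the form $\gamma t$ or $\gamma/t$. Indeed, it preserves or reverses the cyclic order of the vertices, and three points determine it.

## 2.2 Four Families of Ambiguous Sequences

**Definition 1.** Let $\theta\in\mathbb R^{\mathbb Z_n}$, $n\ge 3$, have distinct entries. It is **Poncelet** if some nonzero symmetric polynomial $\Phi$, of degree at most two in each variable, satisfies $\Phi(\theta_i,\theta_{i+1})=0$ for all $i$. It is **regular** if $\theta_{i+1}=M\theta_i$ for all $i$ and some Möbius map $M$.

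The chord through $(x,x^2)$ and $(x',x'^2)$ has slope $x+x'$ and intercept $-xx'$, and $\Phi$ is a quadratic in these two quantities. Thus $\theta$ is Poncelet when the sides of its polygon are tangent to a common, possibly degenerate, conic. This is automatic for $n\le5$. Regular sequences are Poncelet, as one sees by clearing denominators in $(x'-Mx)(x-Mx')$.

**Example 1.** For generic $\phi$, the sequences $\cos(\phi+2\pi i/n)$ and $\operatorname{dn}(\phi+2\mathbf Ki/n)$ are Poncelet, by the addition theorems. Here $2\mathbf K$ is the real period of Jacobi's function dn. The sequence $\tan(\phi+\pi i/n)$ is regular.

**Definition 2.** A pair of real sequences is **exceptional** if it has one of the following forms. Here $u^r$ denotes $r$ copies of $u$, with $r\ge1$ and $s\ge0$, and the letters need not denote different numbers.

1. *Poncelet pair:* $\theta$ is Poncelet and $\theta'_i=\theta_{-i}$.
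2. *Regular pair:* $\theta$ is regular and $\theta'_i=\theta_{gi}$ for a unit $g$ modulo $n$.
3. *Single run:* $\theta=(a,u^r,b,v^s)$ and $\theta'=(b,u^r,a,v^s)$.
4. *Double run:* for a real Möbius involution $M$ fixing $u$ and $v$,
$$\theta=(a,u^r,b,v^s,Ma,u^r,Mb,v^s),\qquad \theta'=(b,u^r,a,v^s,Mb,u^r,Ma,v^s).$$

## 2.3 The Classification

**Theorem 1.** Two inequivalent models $(p,w)$ and $(p',w')$ have the same $q$ if and only if, after relabeling each, there is an $h\in\mathbb Z_c$ of order $n\ge3$ such that:

(i) $w'_k=w_k=w_{k+h}$ for all $k$;

(ii) $p'_i=p_i=p_{i+h}$ for all $i\notin\langle h\rangle$;

(iii) for some probability measures $\mu_0\ne\mu_1$ and some exceptional pair $\theta,\theta'\in[0,1]^{\mathbb Z_n}$,
$$p_{ih}=(1-\theta_i)\mu_0+\theta_i\mu_1,\qquad p'_{ih}=(1-\theta'_i)\mu_0+\theta'_i\mu_1. \tag{1}$$

# 3 Reduction to Binary Features

**Definition 3.** Real sequences $\theta,\theta'$ are **twins** if $[\theta]_G=[\theta']_G$ and $\theta'$ is not a shift of $\theta$. They are **primitive** if, in addition, $[\theta]_H\ne[\sigma^k\theta']_H$ for every proper subgroup $H$ and every $k$.

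## 3.1 From Measures to Numbers

A finite set of nonzero vectors is *connected* if it cannot be partitioned into two nonempty parts whose spans meet only in $0$. Every such finite set has a unique partition into connected components, and its span is the direct sum of their spans. A linear relation therefore restricts to each component.

The splitting theorem [10, Theorem 4] says that a connected set $Z$ of product tensors spans a space of dimension greater than $\sum_i(d_i-1)$, where $d_i$ is the dimension spanned by the $i$th factors. If $Z$ is also linearly dependent, this gives
$$\sum_i(d_i-1)\le |Z|-2. \tag{2}$$

**Lemma 1.** If two inequivalent models have the same $q$, then after relabeling, (ii) and (1) hold for some $h$, some $\mu_0\ne\mu_1$, and some primitive twins $\theta,\theta'$ with entries in $[0,1]$.

*Proof.* For a subgroup $H$, consider the set of tensors $[\sigma^kp]$ and $[\sigma^kp']$, $k\in H$. The group $H$ permutes its components. Let $Z$ be a dependent component, with stabilizer $H_0$. It meets each $H$-orbit in at most one $H_0$-orbit, and its numbers $d_i$ are constant on each coset $C$ of $H_0$. By (2),
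$$|H_0|\sum_C(d_C-1)\le|Z|-2\le2|H_0|-2 .$$
The sum is positive because $|Z|\ge2$. Hence it equals $1$, and $Z$ consists of two $H_0$-orbits.

Taking $p'=p$ shows that the distinct shifts of one product measure are linearly independent. So for our two models, $p'$ is not a shift of $p$.

Averaging $q$ over shifts gives $[p]_G=[p']_G$. Choose $H$ minimal such that $[p]_H=[p']_H$ after some relabeling. The component $Z$ containing $[p]$ is then dependent. Restricting the relation to $Z$ and comparing total masses gives $[p]_{H_0}=[\sigma^kp']_{H_0}$ for some $k$. Thus $H_0=H$.

On one coset of $H$, therefore, the measures $p_i,p_i'$ span a two-dimensional space, and on each other coset they all coincide. Relabel so that the first coset is $H=\langle h\rangle$. Its measures lie on a segment, whose extreme members we call $\mu_0,\mu_1$. Expanding in the basis $\mu_0,\ \mu_1-\mu_0$ shows that $\theta,\theta'$ are twins. They are primitive by the minimality of $H$. □

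## 3.2 Level Sets

A relation
$$\sum_kw_k[\sigma^k\theta]=\sum_kw'_k[\sigma^k\theta'] \tag{3}$$
says that $\sum w_kf(\sigma^k\theta)=\sum w_k'f(\sigma^k\theta')$ for every *multi-affine* polynomial $f$, that is, of degree at most one in each variable. If $\sum w_k\neq0$, taking $f=\prod_i(t-x_i)$ shows that $\theta'$ is a rearrangement of $\theta$. In particular, twins have length at least three.

Assume now that $\theta'$ is a rearrangement of $\theta$. Then (3) is preserved when a real or complex Möbius map, finite on the entries, is applied to every entry. Indeed, the map acts linearly on the vectors $(1,\theta_i)$ up to scalars, and the product of these scalars is the same for all rearrangements.

Fix a value $u$ with level sets $L=\{i:\theta_i=u\}$ and $L'=\{i:\theta_i'=u\}$. Outside these sets put
$$y_i=\frac1{\theta_i-u},\qquad y_i'=\frac1{\theta_i'-u}.$$
As in [11], we use linear factors to remove terms. Take $f=\prod_{i\notin A}(x_i-u)$ and divide by $\prod_{i\notin L}(\theta_i-u)$. This gives
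$$\sum_{k:\,L\subseteq A+k}w_k\,y_{(A+k)\setminus L}=\sum_{k:\,L'\subseteq A+k}w'_k\,y'_{(A+k)\setminus L'} . \tag{4}$$
For twins, the choice $A=L$ shows that $L'$ is a translate of $L$. Twins therefore take at least three values.

**Lemma 2.** Suppose $[\theta]_G=[\theta']_G$. If outside a subgroup $H$ the two sequences are equal and $H$-periodic, then $[\theta]_H=[\theta']_H$.

*Proof.* For $A\subseteq H$, the terms with $k\notin H$ cancel from $\sum_k\theta_{A+k}=\sum_k\theta'_{A+k}$. So the sums over $k\in H$ agree. Adding indices outside $H$ to $A$ multiplies both of these sums by the same constant. □

**Lemma 3.** Let (3) hold with probability vectors $w,w'$. Suppose $L=L'=L_0\cup\{0\}$, where $0\notin L_0$ and the stabilizer $J=\{k:L_0+k=L_0\}$ has at least three elements. Let $H$ be generated by $D=\{i:\theta_i\ne\theta_i'\}$. Then $H\subseteq J$, the vectors $w$ and $w'$ are equal and $H$-periodic, and $[\theta]_H=[\theta']_H$.

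*Proof.* Let $B\subseteq G\setminus L_0$ contain no coset of $J$. Then $L\subseteq(L_0\cup B)-b$ exactly when $b\in B\cap J$. With $A=(L_0\cup B)-k$, equation (4) becomes
$$\sum_{b\in B\cap J}w_{k-b}\,y_{(B-b)\setminus\{0\}}=\sum_{b\in B\cap J}w'_{k-b}\,y'_{(B-b)\setminus\{0\}} .$$
The choice $B=\{0\}$ gives $w=w'$. The choices $B=\{0,i\}$ with $i\notin J\cup L_0$ give $D\subseteq J$. For $s\in D$, the choice $B=\{0,s\}$ gives
$$w_k(y_s-y_s')+w_{k-s}(y_{-s}-y'_{-s})=0 .$$
Summing over $k$ shows that the two differences are opposite. Hence $w_k=w_{k-s}$.

Finally, take $B=\{0,s,i\}$ with $s\in D$ and $i\notin H\cup L_0$. This set is not $J$, since otherwise $i\in\langle s\rangle$. Summing over $k$ gives $(y_s-y'_s)(y_i-y_{i-s})=0$. So $\theta$ is $H$-periodic outside $H$, and Lemma 2 applies. □

# 4 Analysis of Twin Sequences

In this section $G=\mathbb Z_n$.

**Theorem 2.** Every exceptional pair satisfies $[\theta]_G=[\theta']_G$. Conversely, primitive twins become an exceptional pair after shifting each and listing both along a suitable generator of $G$. Twins with distinct entries become a Poncelet or regular pair by shifting alone.

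The proof is divided into three cases according to the level sets.

## 4.1 Case 1: Distinct Values

For $n\le4$, every subset of $G$ is a translate of its negative, so reversal preserves $[\theta]_G$. For $n=3$ there are only two cyclic arrangements. For $n=4$, equation (4) with $L=L'=\{0\}$ and $A=\{0,2\}$ gives $\theta_2=\theta_2'$, so again reversal is the only twin up to shifts. We now assume $n\ge5$.

Let $\Theta$ be the set of values. Let $Z_+$ and $Z_-$ be the sets of shifts of $\theta$ and $\theta'$, and regard the coordinates $x_i$ as functions on the $2n$ points of $Z=Z_+\cup Z_-$. Each $x_i$ takes each value once on $Z_+$ and once on $Z_-$.

**Lemma 4.** Let $E\subset\Theta^2$ have exactly two points in each row and column. Suppose a nonzero form $\Phi$ of bidegree $(2,2)$ vanishes on $E$, and let $\Gamma\subset\mathbb P^1(\mathbb C)^2$ be its zero set. Then $\Gamma$ contains no horizontal or vertical line, $\Phi$ is square-free and unique up to scale, and $\Gamma$ is smooth at the points of $E$. If $\Gamma$ is reducible, it consists of the graphs of two real Möbius maps that permute $\Theta$.

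*Proof.* If $\Gamma$ contained a vertical line, the cofactor would have degree one on horizontal lines. It would have two zeros on at least $n-2\ge3$ such lines, and so would vanish identically. Horizontal lines are excluded in the same way.

Each vertical line over $\Theta$ therefore meets $\Gamma$ transversally, exactly in two points of $E$. Every component meets such a line, which gives smoothness at $E$, square-freeness, and the last assertion. Two independent forms would have a nonzero combination vanishing on such a line, which gives uniqueness. □

### 4.1.1 Poncelet and regular pairs are ambiguous

A complex Möbius map takes a regular pair to $(\zeta^i)$ and $(\zeta^{gi})$, where $\zeta$ is a primitive $n$th root of unity. For both sequences, $\sum_k\theta_{A+k}=0$ when $0<|A|<n$. The remaining two sums clearly agree.

For a Poncelet pair, apply Lemma 4 to $E=\{(\theta_i,\theta_{i\pm1})\}$. Following the classical construction [7], let $\tau$ exchange the two coordinates on $\Gamma$, and let $\iota$ exchange the two points of $\Gamma$ on each vertical line. Both are automorphisms, since $\Gamma$ is symmetric and contains no vertical line. Put $T=\iota\tau$, so that $T(\theta_i,\theta_{i\pm1})=(\theta_{i\pm1},\theta_{i\pm2})$. Let $x_0$ be the first coordinate. The maps $x_i=x_0\circ T^i$, $0\le i<n$, then identify $E$ with $Z$.

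Multi-affine polynomials in these maps are sections of $\bigotimes_ix_i^*\mathcal O(1)$. This line bundle has degree $2n$ and positive degree on each component. The reduced curve $\Gamma$ has arithmetic genus one and trivial dualizing sheaf, so by Riemann–Roch the space of sections has dimension $2n$.

For a suitable $t$, the section $\prod(t-x_i)-\prod(t-\theta_i)$ is nonzero, because $x_0$ takes values outside $\Theta$. It vanishes on $E$. The multi-affine polynomials thus span fewer than $2n$ dimensions on $Z$, and some nontrivial relation (3) holds.

Apply (4) with $L=L'=\{0\}$. The choice $A=\{-k\}$ gives $w_k=w_k'$. The choice $A=\{-k,1-k\}$ then gives $(w_k-w_{k-1})(y_1-y_{-1})=0$. So $w$ is constant, and $[\theta]_G=[\theta']_G$.

### 4.1.2 There are no other twins

**Step 1: a dimension bound.** When $\theta_0=\theta_0'$, equation (4) with $A=\{0,1\}$ gives $y_1+y_{-1}=y_1'+y_{-1}'$. Agreement at two consecutive positions therefore propagates to all positions. Hence each pair $(x_i,x_{i+1})$ separates the points of $Z$.

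Let $V_A\subseteq\mathbb C^Z$ be the space of multi-affine polynomials in the $x_i$, $i\in A$. The spaces $V_A$ and $V_{G\setminus A}$ are orthogonal for the nondegenerate form $\sum_{Z_+}fg-\sum_{Z_-}fg$. Together with separation, this shows:

(∗) If $G\setminus A$ contains two consecutive indices, no nonzero $f\in V_A$ is supported on at most two points.

Let $d_k$ be the dimension of $V_A$ for an interval $A$ of length $k$. We claim that $d_{k+1}\ge d_k+2$ for $1\le k\le n-2$. The argument resembles those used for linear analogues of Vosper's theorem [4]. Put
$$W_0=V_{\{1,\dots,k\}},\qquad W_{j+1}=\{f\in W_j:x_0f\in W_j\}.$$
Then $\dim W_0/W_1=d_{k+1}-d_k$, and multiplication by $x_0$ embeds $W_{j+1}/W_{j+2}$ in $W_j/W_{j+1}$. We cannot have $W_j=W_{j+1}\ne0$, since an eigenvector of multiplication by $x_0$ would contradict (∗).

If the claim failed, the dimensions would therefore drop by exactly one at each stage, and $W_0$ would have a basis $f,x_0f,\dots,x_0^jf$. Since $1,x_1\in W_0$, the coordinate $x_1$ would be a function of $x_0$. This contradicts separation.

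Thus $d_k\ge2k$ for $k<n$. In particular $d_2=4$, and orthogonality gives
$$d_3\le2n-d_{n-3}\le6. \tag{5}$$

**Step 2: a special case.** Suppose that $x_2=Mx_0$ on $Z$ for a Möbius map $M$. Shift so that $\theta_0'=\theta_0$. The sequences then agree at all multiples of $2$, so $n=2m$ with $m\geq3$, and $M$ has order $m$. After a complex Möbius change,
$$\theta_{2i}=\theta'_{2i}=\omega^i,\qquad\theta_{2i+1}=b\omega^i,\qquad\theta'_{2i+1}=b'\omega^i,$$
where $\omega$ has order $m$, $b'\ne b$, and $b'^m=b^m\notin\{0,1\}$.

Compare the sums $\sum_k\theta_{A+k}$ and $\sum_k\theta'_{A+k}$ for a set $A$ of $m$ indices, $j$ of them odd. This gives
$$b^j+b^m(\omega/b)^j=b'^j+b^m(\omega/b')^j,\qquad j=0,1,2,3 .$$
By the Vandermonde determinant, $\delta_b+b^m\delta_{\omega/b}=\delta_{b'}+b^m\delta_{\omega/b'}$. If this measure had two atoms, the atom of mass $1$ would give $b=b'$. So $b^2=b'^2=\omega$, which means that $\theta_i=b^i$ and $\theta_i'=b'^i$. This is a regular pair. From now on we assume that no such $M$ exists.

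**Step 3: the curve.** By (5), two independent real trilinear forms $R_1,R_2$ in the homogenized variables $x_0,x_1,x_2$ vanish on $Z$. Both are irreducible. Otherwise one of them would have a bilinear factor supported on at most two points of $Z$, and hence zero on $Z$ by (∗). A factor in consecutive variables contradicts $d_2=4$. A factor in $x_0,x_2$ either gives the excluded map $M$ or is itself reducible, in which case it has at most four zeros in $Z$.

The resultants eliminating $x_2$ and $x_0$ are therefore nonzero. Both vanish on
$$E=(x_0,x_1)(Z)=(x_1,x_2)(Z),$$
so by Lemma 4 they define the same curve $\Gamma$. Write $\Phi$ for the first resultant and $X$ for the normalization of $\Gamma$. We identify $Z$ with $E\subset X$.

The form $\Phi$ is the determinant of the $2\times2$ linear system $R_1=R_2=0$ for $x_2$. At a smooth point of $\Gamma$ this system has rank exactly one, since otherwise $\Phi$ would vanish to second order. So $x_2$ extends from $Z$ to a map $X\to\mathbb P^1$. The pair $(x_1,x_2)$ takes values in $\Gamma$ and lifts to a map $T:X\to X$. This map is defined over $\mathbb R$, equals $\sigma$ on $Z$, and satisfies $x_0\circ T=x_1$. Comparing degrees shows that it has degree one on each component.

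**Step 4: $\Gamma$ is irreducible.** Here $X$ has genus at most one, so a nontrivial automorphism has at most four fixed points. Since $T^n$ fixes $Z$, the order of $T$ is $n$. Let $\iota$ be the involution exchanging the sheets of $x_0$. It exchanges $Z_+$ and $Z_-$. We claim that $\iota T\iota=T^{-1}$.

In genus one, $T$ multiplies a real holomorphic differential by a real root of unity. The multiplier $-1$ would make $T$ an involution, so $T$ is a translation. The involution $\iota$ has fixed points, so it has the form $t\mapsto t_0-t$. The claim follows.

In genus zero, choose a coordinate in which $T$ is a rotation about $0$. By (M2), $\iota$ either commutes with $T$ or inverts it. Commuting would give $x_1\circ\iota=x_1$, contrary to separation.

If $z\in Z_+$ is the point $\theta$, then $\iota z\in Z_-$ has entries $x_0(T^i\iota z)=x_0(T^{-i}z)=\theta_{-i}$. So $\theta'$ is a shift of the reversal, and $E$ is symmetric. By uniqueness, $\Phi$ is symmetric or antisymmetric. An antisymmetric form is divisible by $x_0-x_1$, so $\Phi$ is symmetric and the pair is Poncelet.

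**Step 5: $\Gamma$ consists of the graphs of $M_1$ and $M_2$.** Each graph contains $n$ points of $Z$. The two maps permute $\Theta$, so (M1) applies to the group they generate.

If $T$ preserves both graphs, then $Z_+$ lies on one and $Z_-$ on the other. The maps $M_1,M_2$ are then rotations of order $n$, so each is a power of the other. The pair is regular.

If $T$ exchanges the graphs, both sequences apply $M_1$ and $M_2$ alternately. The product $M_1M_2$ has order $n/2\ge3$, so the maps are both rotations or both reflections. Two rotations commute, giving $x_2=M_1M_2x_0$ on $Z$, which was excluded. Two reflections make $\Phi$ symmetric. Then $(\theta_i,\theta_{i-1})\in E$, so $\theta_i$ is followed by $\theta_{i-1}$ in $\theta'$. The pair is Poncelet.

## 4.2 Case 2: A Repeated Value with an Aperiodic Level Set

We first check that single runs are ambiguous. If $u\ne v$, an affine change makes $u=1$ and $v=0$. For $a,b\in[0,1]$, a shifted Bernoulli row is a uniformly placed arc of ones, of length $r+\mathrm{Ber}(a)+\mathrm{Ber}(b)$. Its law is symmetric in $a$ and $b$. The identity $[\theta]_G=[\theta']_G$ is polynomial, so it holds for all $a,b,u,v$.

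For the converse, call $k$ a *step* of a set $L\subset G$ if $(L+k)\setminus L$ is a single point, denoted $\eta(k)$. Then $-k$ is also a step, and $L$ has trivial stabilizer. Moreover, $L$ consists of full cosets of $\langle k\rangle$ and one progression
$$\eta(-k)+k,\ \eta(-k)+2k,\ \dots,\ \eta(k)-k .$$

Suppose $[\theta]_G=[\theta']_G$, and $L=L'$ has trivial stabilizer. For $j\notin L$, equation (4) with $A=L\cup\{j\}$ reads
$$(y-y')_j+\sum_{k:\ \eta(k)=j}(y-y')_{\eta(-k)}=0 . \tag{6}$$
So for each $j$ in $D=\{i:\theta_i\ne\theta_i'\}$, there is a step $k$ with $\eta(k)=j$ and $\eta(-k)\in D\setminus\{j\}$.

**Lemma 5.** If $k,l$ are steps of $L$ and $l\ne\pm k$, then one of the following holds.

(a) The progression for $k$ is a single point $x$, and $L\setminus\{x\}$ is invariant under $k$ and $l$.

(b) $\eta(k)=\eta(-k)=\eta(l)$.

*Proof.* Write $1_L-1_{L+k}=\delta_{a_k}-\delta_{b_k}$, where $a_k=\eta(-k)+k$ and $b_k=\eta(k)$. The difference operators for $k$ and $l$ commute, so as multisets
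$$\{a_k,\ b_k+l,\ b_l,\ a_l+k\}=\{a_l,\ b_l+k,\ b_k,\ a_k+l\}.$$
Hence $a_k\in\{a_l,b_l+k\}$ and $b_l\in\{b_k,a_k+l\}$, and likewise with $k,l$ exchanged.

If both $a_k=a_l$ and $b_k=b_l$ hold, then $L+k=L+l$ and $k=l$. If neither holds, then $k+l=0$. If only the first holds, then $b_k=a_k+k$ and $b_l=a_k+l$, which is (a). If only the second holds, then $a_k=b_k+k$, which is (b). □

**Lemma 6.** Suppose $[\theta]_G=[\theta']_G$, where $\theta'$ arises by exchanging two entries $a\ne b$ of $\theta$. Suppose some value $u\notin\{a,b\}$ has a level set $L$ with trivial stabilizer. Then after a common shift there is a $k$ such that the pair, listed along $0,k,2k,\dots$, is the single run of Definition 2, and $\theta$ is $k$-periodic outside $\langle k\rangle$.

*Proof.* By (6), we may assume that $a$ is at $0=\eta(-k)$ and $b$ is at $j=\eta(k)=(r+1)k$ for a step $k$. The tensor $[\theta]_G-[\theta']_G$ is $a-b$ times a tensor independent of these two entries. The relation therefore survives when we replace the exchanged entry $a$ by $u$ in both sequences. Call the results $\bar\theta$ and $\bar\theta'$.

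In both $\bar\theta$ and $\sigma^k\bar\theta'$, the level set of $u$ is $L\cup\{0\}$. This set has the step $k$, with a progression of length $r+1\ge2$ between the points $-k$ and $j$. By Lemma 5, each of its steps $l$ has $\eta(l)\in\{-k,j\}$. By (6), $\bar\theta_i=\bar\theta'_{i+k}$ for $i\notin\{-k,j\}$. So $\theta_i=\theta_{i+k}$ whenever $i,i+k\notin\{0,j\}$, as required. □

Now let $\theta,\theta'$ be primitive twins with a repeated value whose level set $L$ has trivial stabilizer. Shift so that $L'=L$. By (6), some step $k$ has $\eta(k)\ne\eta(-k)$.

If there were a step $l\ne\pm k$, then Lemma 5(a) would hold. The nonempty set $L\setminus\{x\}$ would have a proper stabilizer containing $0,k,l$. After shifting $x$ to $0$, Lemma 3 would contradict primitivity.

Hence $D=\{\eta(k),\eta(-k)\}$, and Lemma 6 applies. By Lemma 2 and primitivity, the step it provides generates $G$. The pair is a single run.

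## 4.3 Case 3: A Periodic Level Set

Let $\theta,\theta'$ be primitive twins, and let the level set $L=L'$ of $u$ have a stabilizer $K$ of order $m\ge2$. For polynomials in the variables outside $L$, put
$$\Lambda(f)=\sum_{k\in K}\big(f(\sigma^ky)-f(\sigma^ky')\big).$$
By (4) with $A=L\cup B$, we have $\Lambda(x_B)=0$ whenever $B$ contains no coset of $K$.

**Step 1: only two cosets matter.** Let $C$ be a coset of $K$ outside $L$. Summing over the subsets $B\subset C$ of a given size shows that $y|_C$ and $y'|_C$ have the same elementary symmetric functions $e_1,\dots,e_{m-1}$. Their multisets of values are therefore equal or disjoint. Call $C$ *balanced* in the first case.

For balanced $C$, the product $x_C$ is constant on the $2m$ points in $\Lambda$. So $\Lambda(x_B)=0$ whenever $B$ contains no unbalanced coset. If all cosets were balanced, undoing the Möbius change would give $[\theta]_K=[\theta']_K$, contrary to primitivity. Since $y'$ is a rearrangement of $y$, there are $\nu\ge2$ unbalanced cosets.

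Delete one coordinate from each unbalanced coset. Then $\Lambda$ becomes a linear relation among at most $2m$ product tensors. Each connected component contains terms of both signs, so the $\nu(m-1)$ remaining coordinates of the unbalanced cosets are nonconstant on it. By (2), $\nu=2$, there is only one component, and all other coordinates are constant.

Thus $\theta$ and $\theta'$ are equal and $K$-periodic outside two cosets $C_1,C_2$, and the multisets on these two cosets are exchanged.

**Step 2: $m=2$.** Suppose $m\ge3$. Let $P$ be the monic polynomial with roots $y|_{C_1}$, equivalently $y'|_{C_2}$. Let $Q$ be the one with roots $y|_{C_2}$, equivalently $y'|_{C_1}$. Then $Q-P$ is a nonzero constant. Fix $i\in C_1$ and $j\in C_2$. The identity
$$e_r\big((x_l)_{l\in C\setminus\{i\}}\big)=\sum_{t=0}^r(-x_i)^t\,e_{r-t}\big((x_l)_{l\in C}\big),\qquad C=C_1,$$
expresses each $x_i^r$ with $r<m$, on our $2m$ points, through products over proper subsets of $C_1$. The same holds for $x_j$ and $C_2$. Hence
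$$\Lambda\big(f(x_i)g(x_j)\big)=0\qquad\text{if }\deg f,\deg g<m. \tag{7}$$

We show that $Q$ has simple roots. Since $P$ has only real roots, Rolle's theorem implies that a multiple root of its derivative is a root of $P$. So the roots of $Q$ have multiplicity at most two.

Suppose one of them is double. The square-free part $f_0$ of $Q$ then has degree less than $m$. For any root $\beta$ of $Q$, take $g=f_0/(t-\beta)$ and $f=f_0f_1$ in (7). Only the points $\sigma^ky$ with $y_{j+k}=\beta$ contribute, and $f_0(x_i)\ne0$ at these points. Taking $f_1=1$ shows that $\beta$ is not simple. So all roots are double, and $\deg f_0=m/2\le m-2$. We may then take any $f_1$ of degree at most one, and a suitable choice makes the sum of the two contributions nonzero. This contradicts (7). By symmetry, $P$ also has simple roots.

Each of $x_i,x_j$ now takes $2m$ distinct values. Choose any four of the points. In (7), use linear factors of $f$ to remove $m-2$ of the others, and linear factors of $g$ to remove the remaining $m-2$. This shows that a multi-affine polynomial in $x_i,x_j$ vanishing at three of the four points vanishes at the fourth. Hence $x_j$ is a real Möbius function of $x_i$ on all $2m$ points.

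This holds for every $i\in C_1$, so $x_{i+\kappa}=Nx_i$ for a generator $\kappa$ of $K$ and a real Möbius map $N$ of order $m$. The rational function $\sum_{k=0}^{m-1}N^kt$ has degree at most $m$. It takes the same value $e_1$ at all $2m$ roots of $PQ$, so it is constant. But (M1) gives $N^k\infty\ne\infty$ for $0<k<m$, so it has a pole at $\infty$. This contradiction proves $m=2$.

**Step 3: the double run.** The entries of $y$ have the same sum $\gamma$ on $C_1$ and on $C_2$. Let $M$ be the involution $y\mapsto\gamma-y$, written in the original coordinate. It fixes $u$.

Choose any $i\in C_1$ and $j\in C_2$, and put $a=\theta_i$ and $b=\theta_j$. Then $\theta$ carries $(a,Ma)$ and $(b,Mb)$ on the two cosets. For $z=y-\gamma/2$ and $z'=y'-\gamma/2$ we have $z_i'=\pm z_j$ and $z_j'=\pm z_i$, while $\Lambda$ gives $z_iz_j=z_i'z_j'$. So after possibly shifting $\theta'$ by $n/2$, it carries $(b,Mb)$ and $(a,Ma)$.

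For each coset $C=\{l,l+n/2\}$, let $\pi_C$ be the symmetric part of $(1,\theta_l)\otimes(1,\theta_{l+n/2})$, and let $[\pi]=\bigotimes_C\pi_C$. Define $\pi'$ likewise. The antisymmetric parts vanish outside $C_1,C_2$, and their product is the same for $\theta$ and $\theta'$. Therefore $[\theta]_K-[\theta']_K=2([\pi]-[\pi'])$, and
$$[\theta]_G=[\theta']_G\iff[\pi]_{G/K}=[\pi']_{G/K}. \tag{8}$$
Regard $\pi_C$ as a point of the affine plane, with the sum and product of the pair as coordinates. The points $\hat t$ representing the pairs $\{t,Mt\}$ lie on a line $\ell$. The sequence $\pi'$ arises from $\pi$ by exchanging $\hat a\ne\hat b$.

Apply an affine function that separates the distinct entries of $\pi$. Since $L/K$ has trivial stabilizer, Lemma 6 applies on $G/K$. By Lemma 2 and primitivity, the step it provides generates $G/K$, and we lift it to a generator of $G$. Choose the representatives $i,j$ in the first half of the resulting listing. The pair then has the displayed form of a double run.

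It remains to check that $Mv=v$ when $s\ge1$. Otherwise the point representing $\{v,v\}$ lies off $\ell$. Take an affine function that vanishes on $\ell$ and equals $1$ at that point. In the right-hand relation of (8), apply it to $s$ consecutive factors, keep the next factor, and apply the constant function $1$ to all others. One term survives on each side, giving $\hat a=\hat b$, a contradiction.

Conversely, (8) holds for every double run, and $\pi,\pi'$ then form a single run on the line $\ell$. So double runs are ambiguous by Section 4.2. This completes the proof of Theorem 2. □

# 5 Learning from Shifted Data

## 5.1 Unknown Shift Probabilities

*Proof of Theorem 1.* Put $H=\langle h\rangle$. Conditions (ii) and (iii) give $[p]_H=[p']_H$ by Theorem 2. Together with (i), this gives equal distributions $q$.

Conversely, Lemma 1 and Theorem 2 give (ii) and (iii), with $\theta,\theta'$ primitive twins. It remains to prove (i).

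Some value occurs exactly once in $\theta$. This is clear for distinct entries, and for runs we use the fact that twins take at least three values. In a single run, $a\ne b$, and one of them lies outside $\{u,v\}$. In a double run, $\{a,Ma\}$ and $\{b,Mb\}$ are disjoint, since otherwise $\theta'$ is a shift of $\theta$. As $M$ has only two fixed points, some value is not fixed, and it occurs once.

Temporarily relabel each model by an element of $H$ so that this value is at position $0$. Choose a bounded measurable function $\psi$ whose integrals distinguish the different measures $p_i$. The sequences $\int\psi\,dp_i$ and $\int\psi\,dp_i'$ satisfy (3). By (ii) they meet the hypotheses of Lemma 3, with $J\supseteq H$ and $D\subseteq H$.

Lemma 3 shows that $w=w'$ is $\langle D\rangle$-periodic and that the uniform relation holds for $\langle D\rangle$. Primitivity forces $\langle D\rangle=H$. The weights are thus $H$-periodic, and undoing the temporary relabelings leaves them unchanged. □

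## 5.2 Consequences

**Corollary 1.** Let $c\ge3$, and let the $p_i$ be pairwise distinct. The model fails to be identifiable exactly when $w$ is uniform and $p_i=(1-\theta_i)\mu_0+\theta_i\mu_1$ for a Poncelet sequence $\theta$. The number of inequivalent models with the same $q$ is then $\varphi(c)$ if $\theta$ is regular, and two otherwise.

*Proof.* Condition (ii) forces $\langle h\rangle=\mathbb Z_c$. Now apply Theorem 2. The sequences $(\theta_{gi})_i$ for different units $g$ are not shifts of one another. □

**Corollary 2.** A real sequence of $n\ge3$ distinct entries is Poncelet if and only if $\sum_k\theta_{k+A}=\sum_k\theta_{k-A}$ for every $A\subseteq\mathbb Z_n$.

*Proof.* The condition says that $\theta$ and its reversal are twins. Apply Theorem 2, recalling that regular sequences are Poncelet. □

For binary features and uniform shifts, no model with distinct success probabilities is identifiable when $c=3,4,5$. For $c\ge6$, the set $\{0,1,3\}$ is not a translate of its negative, so almost every model is identifiable. Exceptions remain for every $c\ge3$: a sinusoidal profile of success probabilities with generic phase cannot be distinguished from its mirror image.

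Ambiguity can also prevent a learner from approaching the Bayes-optimal permutation error rate $E_P^\star$ of [9].

**Example 2.** Take uniform shifts and the single run $\theta=(\frac12,1,0,\dots,0)$, $\theta'=(0,1,\frac12,0,\dots,0)$. Each row shows an arc of one or two ones. Feature $1$ is at its right end under $\theta$ and at its left end under $\theta'$, so $E_P^\star=0$ for both models.

Consider any rule for locating feature $1$. Let $\alpha_g$ and $\beta_g$ be the probabilities that it answers "left end plus $g$" on arcs of length one and two. Even after the best global relabeling for each model, its two accuracies sum to
$$\tfrac12\max_g(\alpha_g+\beta_{g+1})+\tfrac12\max_g(\alpha_g+\beta_g)\le\tfrac32 .$$
The training data have the same law under both models. Every learning algorithm therefore has expected error at least $1/4$ under one of them, at every sample size.

# 6 Conclusions

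Independent features and shift probabilities are determined by cyclically shifted data, apart from the explicit ambiguities of Theorem 1. Each ambiguity requires collinear feature distributions on a coset of a subgroup, and shift probabilities that are periodic under that subgroup. For distinct features, the remaining condition is exactly that they form a Poncelet polygon. Two problems are left open here: the classification for other permutation groups, and the sample size needed to learn a model that is close to a Poncelet polygon.
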